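\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\W}{\mathsf{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Communication for Omniscience Without Knowing Who Holds Which Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded cooperative data exchange, $n$ users hold subsets of $N$ uncoded $b$-bit packets and broadcast until everyone has all of them. Existing algorithms attain the minimum sum-rate of $R$ packets from a description of who holds what. Spreading that description costs up to $n$ bits per packet, which is more than the payload when $n>b$. This paper counts every broadcast bit. The users share public randomness, and each knows only its own packets. We prove three results, stated here up to logarithmic factors and an additive term polynomial in $n$, $b$ and $\log N$. First, a two-phase protocol, which coordinates and then sends one round of XORs, attains omniscience with $Rb+\tilde O(R\sqrt{\min\{n,b\}})$ bits. Second, for large $\min\{n,b\}$ and $N$, this excess is optimal in the worst case among all two-phase protocols, linear or not. Third, an interactive protocol needs only $Rb+\tilde O(Rb^{1/3})$ bits. Interaction therefore helps, although it does not when the side information is known. The optimal interactive excess remains open. As an application, multi-party set reconciliation is possible at the rate $(1+o(1))R$ when the items are long enough and $R$ is large.
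\end{abstract}

\section{Introduction}

Suppose that each of $n$ users has received part of a set of $N$ packets, and that the users help one another over a noiseless broadcast channel until all of them have every packet. This is coded cooperative data exchange (CCDE) \cite{Roua,CW}, the packet version of the communication for omniscience (CO) problem of Csisz\'ar and Narayan \cite{CN}. The least number $R$ of packet transmissions, with packet splitting allowed, is called the minimum sum-rate. It can be found by submodular function minimization (SFM) \cite{CW,Milo,Ding18}. Ding, Sadeghi and Rakotoarivelo \cite{DSR} gave a parametric (PAR) algorithm that finds it with $n$ parametric SFMs. They also gave a distributed version in which each user solves one of them.

These algorithms, and the codes built on them, take the pattern of side information as their input. In the distributed algorithm of \cite{DSR}, each user hands the description of all earlier users' sources to the next one. For CCDE this is an incidence matrix with $nN$ entries. The randomized algorithm of \cite{Sprint} avoids SFM, but its receivers need the coefficient vectors of the transmissions. None of this traffic is counted in $R$. If a packet has $b$ bits, the incidence matrix is longer than the whole file once $n>b$. So it is not clear that the minimum sum-rate can be approached at all in a large system.

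Two other lines of work drop the assumption of a known source. The universal protocol of Tyagi and Watanabe \cite{TW} lets every user recover the entire observation of every other user. In CCDE the observations include the incidence matrix, so its entropy is paid in full. Set reconciliation asks only for the union of the users' sets, and is solved nearly optimally for two users in \cite{MTZ}. The multi-party protocols of Mitzenmacher and Pagh \cite{MP} and of Boral and Mitzenmacher \cite{BM} use sketches whose size is proportional to the number of items that are not common to all users. That number can be as large as $(n-1)R$.

\subsection{Contributions}

We show that the minimum sum-rate can be approached without anybody learning the incidence matrix. Call the number of bits sent beyond $Rb$ the \emph{excess}, and let $m=\min\{n,b\}$. Our protocols are for uncoded side information and use public randomness. They never err and run in expected polynomial time. Their bounds carry an additive term $(nb)^{O(1)}\log 2N$, so they are of interest when $R$ is large. The notation $\tilde O$ hides factors polylogarithmic in $n$, $b$ and $N/R$.

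The usual approach to CCDE has two phases: the users agree on a code, and then each sends a function of its own packets. We give a two-phase protocol with excess $\tilde O(R\sqrt m)$ (Theorem~\ref{thm:two}). It runs PAR on a small sample and then makes only about $\sqrt m$ holders of each packet public. We prove a matching worst-case converse for all two-phase protocols, when $m$ exceeds an absolute constant and $N$ is large (Theorem~\ref{thm:conv}).

We then break this barrier by letting users forward what they have decoded. The excess drops to $\tilde O(Rb^{1/3})$ (Theorem~\ref{thm:int}). For $n=b$, disclosing the incidence matrix thus costs order $b$ bits per packet, the best two-phase protocol costs $b^{1/2}$, and interaction costs at most $b^{1/3}$, up to logarithmic factors. For a known source, by contrast, interaction does not lower the sum-rate \cite{CN}. The same protocol attains the optimal first-order cost of multi-party set reconciliation on a broadcast channel, provided that $b\ge\log^2(nN)$ and $R$ is at least a fixed polynomial in $n$ and $b$ (Corollary~\ref{cor:set}).

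\subsection{Organization}

Section~\ref{sec:model} gives the model and the existing results that we use. Section~\ref{sec:two} constructs the two-phase protocol, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:int} presents the interactive protocol. Section~\ref{sec:set} treats set reconciliation.

\section{System Model}\label{sec:model}

Let $V=\{1,\dots,n\}$ with $n\ge2$ be the set of users, and let $E=\{1,\dots,N\}$ index the packets $\W_e\in\{0,1\}^b$. User $i$ \emph{holds} the packets in $S_i\subseteq E$ and misses those in $E_i=E\setminus S_i$. Every packet has a holder. We call $(S_i\colon i\in V)$ an \emph{instance}. User $i$ knows $n$, $N$, $b$, $S_i$ and $\W_{S_i}$, and nothing else about the instance. Logarithms are to base two.

In a \emph{protocol}, the users broadcast bits. The transcript so far and the public random coins determine who speaks next and when to stop. At the end every user outputs an estimate of $\W_E$. The protocol is \emph{zero-error} if all estimates are always correct. Its \emph{length} is the total number of bits sent.

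A protocol is \emph{two-phase} if it has the following form. In the first phase, the users interact arbitrarily, using their index sets $S_i$ but not the contents of the packets. In the second phase, each user sends one message. This message depends only on the user's input, the coins and the first-phase transcript, and lies in a prefix-free set determined by the latter two.

\subsection{Minimum Sum-rate Problem}

For $X\subseteq V$, let $c(X)$ be the number of packets all of whose holders are in $X$, and write $r(X)=\sum_{i\in X}r_i$. The minimum sum-rate is \cite{CN}
\begin{equation}\label{eq:R}
R=\min\{r(V)\colon r(X)\ge c(X),\ \forall X\subsetneq V\}.
\end{equation}
Let $D=\max_j|E_j|$. Then
\[
D\le R\le\min\{2D,N\}.
\]
The lower bound is the constraint for $X=V\setminus\{j\}$. The bound $N$ follows by charging each packet to one holder. For the bound $2D$, charge each packet of $E_1$ to one holder and put $r_1=D$. When $R>0$, we write
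\[
L=\log(2nbN/R).
\]

\begin{example}
Let $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $S_3=\{1,3\}$. Then $D=1$ and $R=3/2$, attained by $r=(1/2,1/2,1/2)$. No single message suffices for user $1$. It must decode the messages of users $2$ and $3$ jointly, and so it must know which packets each of them has combined.
\end{example}

\subsection{Existing Results}

\subsubsection{The benchmark}
The converse of \cite{CN} applies even to protocols that are told the instance. We include the short argument.

\begin{proposition}\label{prop:cut}
Fix an instance and let the packets be independent and uniform. A protocol with error probability at most $\delta<1$ has expected length at least $(1-\delta)Rb-n$.
\end{proposition}
\begin{IEEEproof}
Condition on the coins. Split the entropy of the transcript $\T$ by the chain rule, and let $x_i$ be the part due to the bits of user $i$. For $\emptyset\ne X\subsetneq V$, the entropy of $\T$ given the packets held outside $X$ is at most $x(X)$. By Fano's inequality it is at least $(1-\delta)c(X)b-1$. So $r_i=(x_i+1)/((1-\delta)b)$ is feasible in \eqref{eq:R}. The expected length is at least $H(\T)=x(V)$.
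\end{IEEEproof}

\subsubsection{Greedy orders}\label{sec:greedy}
Let each packet be adjacent to a nonempty subset of a finite set $U$. A linear order of $U$ gives each packet to its first neighbor, and so defines a load on each element of $U$. These load vectors are the vertices of the base polytope of the coverage function on $U$ \cite{Edmonds}. The load vector of any fractional assignment of the packets to their neighbors lies in this polytope. It is therefore the mean load vector of a distribution on at most $|U|$ orders, which can be computed in polynomial time \cite{GLS}.

\subsubsection{Syndromes}\label{sec:bch}
A subset of an $N'$-element universe has a BCH syndrome of at most $\theta\lceil\log(N'+1)\rceil$ bits. Anyone who holds a set within Hamming distance $\theta$ of the subset can recover it from the syndrome, in time polynomial in $\theta$, $\log N'$ and the sizes of the sets \cite{DORS}. In any case, the decoder either fails or returns a set within distance $\theta$ of its own.

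\subsubsection{Concentration}
We use the Chernoff and Hoeffding bounds, which also hold for sampling without replacement \cite{Hoeff}.

\section{Two-phase Protocol}\label{sec:two}

\begin{theorem}\label{thm:two}
There is a zero-error two-phase protocol, with public randomness and expected polynomial running time, whose expected length on every instance with $R>0$ is at most
\[
Rb+O\big(R\sqrt m\,L\log 2b\big)+(nb)^{O(1)}\log 2N,
\]
where $m=\min\{n,b\}$. Its second phase consists of XORs of packets.
\end{theorem}

\subsection{Observations}

A \emph{row} of user $i$ is a publicly known binary vector supported in $S_i$. In the second phase, $i$ sends the corresponding XOR of packets. Given a collection of rows, let $K_j$ be the space of binary vectors that are supported in $E_j$ and orthogonal to all the rows. User $j$ can decode if $K_j=\{0\}$. It can compute $K_j$ before any payload is sent.

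We use random linear coding \cite{Ho} on public supports. Suppose that some holders of each packet have been publicly named as its \emph{encoders}. Let $T_i\subseteq S_i$ be the set of packets that have $i$ as an encoder, and let $r_i$ be nonnegative integers. For $j\in Y\subseteq V$, let $u_j(Y)$ be the number of packets of $E_j$ with no encoder in $Y$. The \emph{deficiency} of $j$ is
\[
d_j=\max_{Y\ni j}\{u_j(Y)-r(V\setminus Y)\}.
\]

\begin{lemma}\label{lem:rank}
Give each user $i$ a total of $r_i$ independent rows, uniform among the vectors supported in $T_i$. Then, for every nonempty $\Lambda\subseteq V$,
\[
\Ex\max_{j\in\Lambda}\dim K_j\le\max_{j\in\Lambda}d_j+2n.
\]
\end{lemma}
\begin{IEEEproof}
For $v$ supported in $E_j$, let $Y$ be the set of users $i$ such that $v$ vanishes on $T_i$. Then $j\in Y$, and $v\in K_j$ with probability $2^{-r(V\setminus Y)}$. At most $2^{u_j(Y)}$ vectors give the same $Y$. Hence $\Ex|K_j|\le2^{n+d_j}$. Sum over $j\in\Lambda$ and apply Jensen's inequality.
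\end{IEEEproof}

A small remaining dimension can be removed for many users at once through a hub, in the spirit of the leader-based scheme of \cite{Roua}.

\begin{lemma}[completion]\label{lem:comp}
Let $\Lambda\subseteq V$ be nonempty and $\Delta=\max_{j\in\Lambda}\dim K_j$. With $O((D+n)\log2N)$ expected first-phase bits, the users can add at most $2\Delta+n$ rows after which $K_j=\{0\}$ for all $j\in\Lambda$.
\end{lemma}
\begin{IEEEproof}
Each $j\in\Lambda$ announces $\dim K_j$. One user $\ell\in\Lambda$ announces $E_\ell$ and a set $J\subseteq E_\ell$ of size $\dim K_\ell$ on which no nonzero vector of $K_\ell$ vanishes. The users in turn claim the unclaimed packets of $J$ that they hold. Each of these packets becomes a row by itself.

A vector of $K_j$ that vanishes on $J$ and on $S_\ell$ belongs to $K_\ell$, and so it is zero. Now draw $\Delta+n$ uniform rows supported in $S_\ell$. The probability that some nonzero vector survives in some $K_j$, $j\in\Lambda$, is at most $n2^{\Delta}2^{-\Delta-n}\le1/2$. Each user reports success by one bit, and these rows are redrawn until all succeed.
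\end{IEEEproof}

So a unit of deficiency costs $O(b)$ bits however many users suffer it, whereas naming an encoder costs only an index. The task is to make all deficiencies small while naming few encoders.

\subsection{Rates from a Pilot Block}\label{sec:pilot}

Put
\[
s=100n^3b^3,\qquad \eta=s/(nb).
\]
The users announce $|E_j|$ and so learn $D$. If $D\le2s$, they finish by Lemma~\ref{lem:comp}, starting from no rows, at cost $(nb)^{O(1)}\log2N$. Otherwise let $B=\lceil D/s\rceil\ge3$. They add fewer than $B$ all-zero packets held by everyone, and split the packets uniformly at random into $B$ \emph{blocks} of equal size. An index within a block has $O(L)$ bits. Let $D_w$ be the largest number of packets that a user misses in block $w$.

All users disclose what they miss in blocks $1$ and $2$. Block $1$ is delivered by Lemma~\ref{lem:comp}. These steps cost $(nb)^{O(1)}\log2N$ bits in expectation.

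Call an event \emph{rare} if its probability is $O(e^{-13nb})$. We use the following estimate twice. Fix at most $n4^n$ sets of at most $D$ packets each, and split their ground set uniformly into $B'\in\{B-1,B\}$ equal blocks. Then, except on a rare event, every one of these sets $F$ satisfies, in a given block,
\begin{equation}\label{eq:sample}
\big|\,|F\cap\text{block}|-|F|/B'\,\big|\le\eta .
\end{equation}
Indeed, $|F|/B'\le2s$, so each set fails with probability at most $2e^{-\eta^2/(6s)}\le2e^{-16nb}$, and $2n4^n\le e^{3n}$. Call a block \emph{regular} if \eqref{eq:sample} holds with $B'=B$ for the sets counted by $c(X)$, $X\subsetneq V$.

From block $1$, every user computes the same \emph{plan}. First it finds an optimal solution $\hat r$ of \eqref{eq:R} for block $1$, for instance by PAR \cite{DSR}. By Hall's theorem, the packets that $j$ misses in block $1$ can be fractionally assigned to their holders with loads at most $\hat r_i$. By Section~\ref{sec:greedy}, these loads are the mean loads of a distribution $\mu_j$ on at most $n$ orders of $V\setminus\{j\}$. We put $j$ in front of each of these orders. Finally,
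\[
r_i=\lceil\hat r_i\rceil+4\eta,\qquad Q=r(V),\qquad \pi_i=r_i/Q.
\]

From here on, $S_i$, $E_i$, $c$ and $u_j$ refer to a single block $w\ge2$. Let $p_j(e,Y)$ be the probability that the first holder of $e$, in an order drawn from $\mu_j$, belongs to $Y$.

\begin{lemma}\label{lem:plan}
If blocks $1$ and $w$ are regular, then $Q\le R/B+6s/b\le8s$, and in block $w$,
\begin{equation}\label{eq:load}
\sum_e\big(1-p_j(e,Y)\big)\le r(V\setminus Y),\quad\forall j\in Y\subseteq V.
\end{equation}
In particular, $c(V\setminus Y)\le r(V\setminus Y)$ for $Y\ne\emptyset$, and $|E_j|\le\min\{Q,2s\}$.
\end{lemma}
\begin{IEEEproof}
Divide an optimal rate vector of the whole instance by $B$ and add $\eta$ to each entry. The result is feasible for block $1$. So $Q\le R/B+n\eta+n+4n\eta\le R/B+6s/b$.

Take an order that starts with $j$, and let $X$ be the set of users after some $i\ne j$. The number of packets whose first holder is $i$ is $c(X\cup\{i\})-c(X)$. This differs by at most $4\eta$ between two regular blocks. So the mean load of $i$ in block $w$ is at most $r_i$, and summing over $i\notin Y$ gives \eqref{eq:load}. A packet with no holder in $Y$ contributes $1$ to the left side of \eqref{eq:load}. Regularity gives $|E_j|\le s+\eta$.
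\end{IEEEproof}

\subsection{Sampling the Encoders}\label{sec:enc}

Let $h\in[1,b]$ be a parameter, and put
\[
k=\lceil h\ln2b\rceil,\qquad\rho=Q/h,\qquad\gamma=\lceil Q/(2b)\rceil+\eta.
\]
For every packet outside block $1$, run $k$ independent \emph{trials} with public coins. A trial draws a user $j$ from $\pi$ and an order from $\mu_j$. The first holder of the packet in this order becomes an encoder.

The outcomes can be published cheaply. Each user $j$ lists the trials that drew $j$ and whose packet it misses. In all its other trials, $j$ is itself the encoder. The listed trials form at most $n^2$ groups according to their order. In each group, the users follow that order and claim the unclaimed trials whose packet they hold. (A similar claiming procedure is used for set disjointness in \cite{BO}.) Under the assumption of Lemma~\ref{lem:plan}, the expected number of listed trials in a block is $k\sum_j\pi_j|E_j|\le kQ$. There are $O(n^3)$ lists. So the expected cost per block is
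\begin{equation}\label{eq:cost1}
O(shL\log2b).
\end{equation}

Call $Y$ \emph{heavy} if $r(Y)\ge\rho$, and \emph{light} otherwise. Call $i$ \emph{near} $j$ if their index sets are at Hamming distance at most $6\rho+8\eta$ in block $1$. Let $V_j$ be the set of users near $j$, so that $j\in V_j$. The distance in any block is
\[
c(V\setminus\{i\})+c(V\setminus\{j\})-2c(V\setminus\{i,j\}).
\]
Hence, if blocks $1$ and $w$ are regular, the distance in block $w$ is at most $6\rho+16\eta$ for $i\in V_j$, and is more than $6\rho$ for $i\notin V_j$.

\begin{lemma}\label{lem:hall}
Except on a rare event, the following hold in block $w$ for all $j\in Y\subseteq V$.
\begin{enumerate}
\item[(a)] $u_j(Y)-r(V\setminus Y)$ is at most $\gamma$ if $Y$ is heavy, and at most $\rho$ if $Y$ is light.
\item[(b)] At most $r(V\setminus Y)+\gamma$ packets of $E_j$ have neither an encoder in $Y$ nor a holder in $Y\cap V_j$.
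\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix a split in which blocks $1$ and $w$ are regular. Each count in the statement is a sum of at most $2s$ independent indicators. It exceeds its mean by $\eta$ with probability at most $e^{-100nb}$. There are at most $n2^{n+1}$ counts, so it suffices to bound the means.

(a) If $Y$ is light, then $u_j(Y)\le|E_j|\le Q\le r(V\setminus Y)+\rho$. Let $Y$ be heavy, and put
\[
\varphi_e=\frac1{\pi(Y)}\sum_{i\in Y}\pi_i\,p_i(e,Y)\in[0,1].
\]
Averaging \eqref{eq:load} gives $\sum_e(1-\varphi_e)\le r(V\setminus Y)$. One trial gives $e$ an encoder in $Y$ with probability at least $\pi(Y)\varphi_e$. By convexity in $\varphi_e$, all $k$ trials fail to do so with probability at most
\[
(1-\varphi_e)+\varphi_e(1-\pi(Y))^k\le1-\varphi_e+\frac1{2b}.
\]
Summing over $e\in E_j$ gives $\Ex\,u_j(Y)\le r(V\setminus Y)+Q/(2b)$.

(b) By (a) we may assume that $Y$ is light. Put $Y_0=Y\cap V_j$ and $Y_1=Y\setminus V_j$. Let $F\subseteq E_j$ be the set of packets with no holder in $Y_0$. By Lemma~\ref{lem:plan}, $|F|\le r(V\setminus Y_0)$. If $|F|\le Q-\rho$, we are done, since $Q-\rho\le r(V\setminus Y)$.

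Otherwise, take $i\in Y_1$. Since $F\setminus S_i\subseteq E_i\cap E_j$,
\[
6\rho<|E_i|+|E_j|-2|E_i\cap E_j|<2\rho+2|F\cap S_i|.
\]
So $i$ holds more than $2\rho$ packets of $F$. Let $x_e$ be the $\pi$-weight of the holders of $e$ in $Y_1$. Then $x_e\le1/h$ and $\sum_{e\in F}x_e\ge2\rho\,\pi(Y_1)$. A trial that draws one of these holders makes it an encoder. By concavity on $[0,1/h]$, packet $e$ gets an encoder in $Y_1$ with probability at least $1-(1-x_e)^k\ge hx_e/2$. In expectation, at least $h\rho\,\pi(Y_1)=r(Y_1)$ packets of $F$ get one. The mean of the count in (b) is therefore at most $r(V\setminus Y_0)-r(Y_1)=r(V\setminus Y)$.
\end{IEEEproof}

\subsection{Repairing a User}\label{sec:repair}

Lemma~\ref{lem:hall}(a) gives $d_j\le\rho+\gamma$ for all users at once. Part (b) says that the users near $j$ could bring $d_j$ down to $\gamma$ by encoding more packets. The next lemma shows that $\rho$ additional encoders suffice. Its proof is in Appendix~\ref{app:assign}.

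\begin{lemma}\label{lem:assign}
Let $G'\subseteq G$ be bipartite graphs between a packet set $P$ and a set $U$ with nonnegative integer capacities $\omega_i$, and let $\rho\ge0$. Suppose that $P$ can be assigned within the capacities along edges of $G$. Suppose also that, for each $X\subseteq U$ with $\omega(X)\le|P|-\rho$, at most $\omega(X)$ packets have all their $G'$-neighbors in $X$. Then some assignment within the capacities uses at most $\rho$ edges of $G\setminus G'$.
\end{lemma}

Nobody knows the graph $G$ in a general block. We solve the assignment problem in block $2$ and carry the solution over by means of orders.

\begin{lemma}[repair]\label{lem:repair}
For each user $j$ there is a first-phase procedure that names additional encoders in block $w$. Except on one rare event, common to all $j$, it uses $O(sL/h)$ bits and leaves $d_j=O(s/b)$.
\end{lemma}
\begin{IEEEproof}
In block $2$, let $P=E_j$ and $U=(V\setminus\{j\})\cup\{*\}$. User $i$ has capacity $r_i$, and the dummy $*$ has capacity $\gamma$. In $G'$, a packet is adjacent to $*$ and to its sampled encoders. In $G$, it is also adjacent to its holders in $V_j$. Lemma~\ref{lem:hall}(b) is Hall's condition for $G$. By Lemma~\ref{lem:hall}(a), a set $X$ can violate Hall's condition in $G'$ only if $*\in X$ and $V\setminus X$ is light. In that case $\omega(X)>Q-\rho\ge|P|-\rho$. So Lemma~\ref{lem:assign} applies. Block $2$ is public, and every user computes the same assignment by minimum-cost flow. (On the rare event that there is none, the procedure does nothing.)

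Now form at most $2n$ \emph{virtual users}. One is $*$. For $i\ne j$, the virtual user $i^0$ is adjacent to the packets that have $i$ as a sampled encoder. For $i\in V_j\setminus\{j\}$, the virtual user $i^1$ is adjacent to the packets that $i$ holds. The assignment loads $*$ by at most $\gamma$, each pair $i^0,i^1$ by at most $r_i$, and all the $i^1$ together by at most $\rho$. By Section~\ref{sec:greedy}, these are the mean loads of a distribution on at most $2n$ orders of the virtual users.

In block $w$, draw one such order for each packet with public coins. Give each packet of $E_j$ to its first neighbor. If that neighbor is $i^1$, then $i$ becomes an encoder. To carry this out, $j$ broadcasts the syndrome of $E_j$ with radius $\lfloor6\rho+16\eta\rfloor$, so that all users in $V_j$ learn $E_j$. Then, for each order, the users $i^1$ list in turn the packets that fall to them. They can do so because the sampled encoders and the earlier lists are public.

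For a fixed order, the load of a virtual user is a difference of two terms. Each term is zero or counts the packets of the block in a set of the form
\[
\{e\text{ missed by }j\colon\text{no sampled encoder in }Y,\text{ no holder in }Y'\}.
\]
The sampled encoders do not depend on how the packets outside block $1$ are split. So, given block $1$ and the encoders, \eqref{eq:sample} applies to these at most $n4^n$ sets with $B'=B-1$. Except on a rare event, the mean loads in blocks $2$ and $w$ therefore differ by at most $4\eta$. By Hoeffding's inequality, the realized loads in block $w$ exceed those of block $2$ by at most $5\eta$, again except on a rare event.

Thus at most $\rho+5n\eta$ packets are listed, and the cost is $O((\rho+n\eta+n^2)L)=O(sL/h)$. A packet of $E_j$ that still has no encoder in $Y$ was given to $*$ or to a copy of a user outside $Y$. Hence $d_j\le\gamma+10n\eta=O(s/b)$.
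\end{IEEEproof}

Repairs for different users do not interfere. Each refers only to the sampled encoders, and adding encoders never increases a deficiency.

\subsection{Complexity}\label{sec:complexity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Take $h=\sqrt m$. After Section~\ref{sec:pilot}, do the following in each block $w\ge2$.
\begin{enumerate}
\item Sample and publish the encoders.
\item If $n<b$, repair every user.
\item Draw the $Q$ rows of Lemma~\ref{lem:rank} with public coins.
\item Apply Lemma~\ref{lem:comp} within the block, with $\Lambda=V$.
\end{enumerate}
All of this is independent of the contents of the packets. In the second phase, the XORs of all rows are sent. Only holders ever become encoders, and step 4 always ends with $K_j=\{0\}$. So the protocol is zero-error. Every step takes expected polynomial time.

Consider one block, outside the rare events above. Step 1 costs \eqref{eq:cost1}. Step 2 costs $O(nsL/\sqrt n)$ when it is run. The first-phase cost of step 4 is $O(sL)$. If $n<b$, then $\max_jd_j=O(s/b)$. If $n\ge b$, then $\max_jd_j\le\rho+\gamma=O(s/\sqrt b)$. In both cases $b\max_jd_j=O(s\sqrt m)$. By Lemmas~\ref{lem:rank}--\ref{lem:plan}, the expected payload is at most
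\[
b\big(Q+2\max_jd_j+5n\big)\le Rb/B+O(s\sqrt m).
\]

On the rare events, we still have $Q=O(D_1+s)$. The trials list at most $2knD_w$ items. In a repair, each user lists no more packets than the radius of the syndrome. So the conditional expected cost of the block is $O(n^2bL(s+D_1+D_w))$. Moreover, $\Ex D_w^2\le\sum_j\Ex|E_j|^2\le2ns^2$, and the same holds for $D_1$. By the Cauchy--Schwarz inequality, the rare events add $O(sL)$ to the expected cost.

Each block thus costs $Rb/B+O(s\sqrt m\,L\log2b)$. Summing and using $Bs\le R+s$ proves the theorem.
\end{IEEEproof}

\section{Converse for Two-phase Protocols}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Let $g=\lfloor\sqrt m/8\rfloor\ge200$, and let $N$ be a multiple of $2g$ that is sufficiently large in terms of $n$ and $b$. Consider any two-phase protocol whose error probability on every input is at most $1/b$. There is an instance on which, for independent uniform packets, its expected length is at least $Rb+gN/101$.
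\end{theorem}

Since $RL=O(N\log2nb)$, the worst-case excess per packet of the best two-phase protocol lies between $\Omega(\sqrt m)$ and $O(\sqrt m\log^22nb)$ for such $N$.

In the hard instance, a message must be useful to many users who each miss a different small part of the sender's packets. It must then depend on many packets. The following lemma, proved in Appendix~\ref{app:single}, says that a message cannot depend on a packet without revealing that its sender holds it.

\begin{lemma}\label{lem:single}
Let $\beta$ be a uniform bit and $\W$ an independent uniform $b$-bit string. Let $\Z$ be a discrete random variable that is independent of $\W$ given $\beta=0$. Then
\[
I(\Z;\beta,\W)\le2+b\sqrt{I(\Z;\beta\mid\W)}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
\emph{The instance.} Split $E$ into $g$ equal intervals $F_1,\dots,F_g$. Let the random set $A_t$ contain $F_t$, and each other packet with probability $1/2$, all independently. Put $A=(A_1,\dots,A_g)$. \emph{Group} $t$ consists of a \emph{speaker}, who holds $A_t$, and $g-1$ \emph{listeners} $(t,u)$, $u\ne t$, who hold $A_t\setminus F_u$. The remaining $n-g^2\ge1$ users are \emph{observers}. They all hold the same fixed set $F_0$ of $N/2$ packets. Every listener and observer misses $N/2$ packets in expectation.

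Give rate $N/(2g)$ to each speaker and rate zero to the others. A set of users that contains $a\ge1$ speakers jointly misses at most
\[
(1-a/g)2^{-a}N\le(g-a)\frac N{2g}
\]
packets in expectation. A nonempty set with no speaker misses at most $N/2$. So these rates satisfy the constraints of \eqref{eq:R} in expectation, and the law of large numbers gives
\begin{equation}\label{eq:ER}
\Ex R\le N/2+o(N).
\end{equation}

\emph{Decodability.} All entropies below are conditioned on all the coins. Let $\T$ be the transcript and $\Pi$ its first phase, which is a function of $A$. Let $\M_t$ collect the second-phase messages of group $t$, and $\M_0$ those of the observers. Put
\begin{gather*}
\ell_t=H(\M_t\mid\Pi),\qquad\kappa_t=I(\T;A_t\mid\W_E),\\
y=\Ex|\T|-Nb/2+2N.
\end{gather*}
Both $H(\T)$ and $\sum_{t=0}^g\ell_t$ are at most $\Ex|\T|$. By Fano's inequality, the entropy of $\W_E$ given $\T$ and the input of any one user is at most $2N$.

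For an observer,
\[
H(\T)\ge I(\T;\W_E\mid\W_{F_0})+I(\T;A\mid\W_E).
\]
The first term is at least $Nb/2-2N$. The sets $A_t$ are independent given $\W_E$, so the second is at least $\sum_t\kappa_t$. Also, $\Pi$ and $\M_0$ are functions of $(A,\W_{F_0})$, and $H(\T\mid A,\W_{F_0})\ge Nb/2-2N$. Hence
\begin{equation}\label{eq:obs}
\sum_{t=1}^g\kappa_t\le y,\qquad\sum_{t=1}^g\ell_t\ge Nb/2-2N.
\end{equation}
For a listener $j=(t,u)$,
\begin{align*}
Nb/2-2N&\le H(\T\mid A,\W_{S_j})\\
&\le H(\M_t\mid A,\W_{S_j})+\Ex|\T|-\ell_t.
\end{align*}
The pair $\Z=(\Pi,\M_t)$ is a function of $(A,\W_{A_t})$. So the entropy in the last line does not change if we also condition on packets outside $A_t$. This gives
\begin{equation}\label{eq:lis}
I(\Z;\W_{F_u}\mid A,\W_{E\setminus F_u})\ge\ell_t-y.
\end{equation}

\emph{Leakage.} Fix $t$, and let $\beta_e$ indicate that $e\in A_t$. Let $\Omega_u$ consist of $\W_{E\setminus F_u}$ and the $\beta_e$ in the intervals before $F_u$. Since $H(A)\le gN$, \eqref{eq:lis} implies
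\[
I(\Z;\W_{F_u}\mid\Omega_u)\ge\ell_t-y-gN.
\]
For $e\in F_u$, let $\Omega_{u,e}$ consist of $\Omega_u$ and the pairs $(\beta_{e'},\W_{e'})$ with $e'\in F_u$ and $e'<e$. By the chain rule, Lemma~\ref{lem:single} and Jensen's inequality,
\begin{align*}
I(\Z;\W_{F_u}\mid\Omega_u)&\le\sum_{e\in F_u}I(\Z;\beta_e,\W_e\mid\Omega_{u,e})\\
&\le\sum_{e\in F_u}\big(2+b\sqrt{\iota_e}\big),
\end{align*}
where $\iota_e=I(\Z;\beta_e\mid\W_e,\Omega_{u,e})$. The bit $\beta_e$ is independent of $(\W_E,\beta_{<e})$, so $\iota_e\le I(\Z;\beta_e\mid\W_E,\beta_{<e})$. Therefore $\sum_{e\notin F_t}\iota_e\le\kappa_t$. Summing over $u\ne t$ and using the Cauchy--Schwarz inequality,
\[
(g-1)(\ell_t-y-gN)\le2N+b\sqrt{N\kappa_t}.
\]
Summing over $t$ and using \eqref{eq:obs},
\[
(g-1)\Big(\frac{Nb}2-2N-gy-g^2N\Big)\le2gN+b\sqrt{gNy}.
\]
Suppose that $y\le gN/49$. Since $b\ge64g^2$, the left side is at least $\frac7{32}gNb$. The right side is at most $(\frac2b+\frac17)gNb$, which is smaller. Hence $y>gN/49$, and
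\[
\Ex|\T|\ge Nb/2+gN/49-2N\ge Nb/2+gN/100.
\]
By \eqref{eq:ER}, $\Ex(|\T|-Rb)\ge gN/101$ for large $N$. Some value of $A$ attains this average.
\end{IEEEproof}

\section{Interactive Protocol}\label{sec:int}

Theorem~\ref{thm:conv} relies on each message being a function of its sender's own packets. A user who has decoded a block can combine all packets of that block, and this reveals nothing about what it held. Also, a user who cannot decode a block has typically received as many redundant rows as it lacks useful ones. We use this redundancy to carry combinations of earlier blocks. The superposition of old on new information is borrowed from block Markov decode-and-forward relaying \cite{CEG}.

\begin{theorem}\label{thm:int}
There is a zero-error protocol, with public randomness and expected polynomial running time, whose expected length on every instance with $R>0$ is at most
\[
Rb+O\big(Rb^{1/3}L\log2b\big)+(nb)^{O(1)}\log2N.
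\]
\end{theorem}

\subsection{Leaders and Cohorts}

Start as in Section~\ref{sec:pilot}, and put
\[
h=b^{1/3},\qquad q=\lceil b^{2/3}\rceil,\qquad\nu=nb^2.
\]
For each block $w\ge2$, draw $q$ users independently from $\pi$. They form the set $\Lambda_w$ of \emph{leaders} of the block. Sample the encoders and repair the leaders only. Draw the $Q$ rows of Lemma~\ref{lem:rank}, which we call the \emph{main rows}. Add the \emph{completion rows} of Lemma~\ref{lem:comp} with $\Lambda=\Lambda_w$. The leaders can decode the block from these rows. As in Section~\ref{sec:complexity}, the expected cost of the block, payload included, is at most
\begin{equation}\label{eq:cost2}
Rb/B+O(shL\log2b+qsL/h).
\end{equation}

Next, shuffle these blocks with fresh coins and cut them into \emph{cohorts} of $\nu$ blocks. The cohorts are sent one after another. The rows of the first cohort are sent as they are. Let $\C$ and $\C'$ be consecutive cohorts. Assume inductively that everyone knows the values of all rows of $\C$, so that the leaders have decoded their blocks in $\C$.
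\begin{enumerate}
\item The completion rows of $\C'$ are sent as they are.
\item To each of its main rows in $\C'$, user $i$ adds an independent uniformly random XOR of the packets in those blocks of $\C$ that it leads. It sends the sums.
\item The users run a \emph{correction}, described below, after which everyone knows all packets of $\C$.
\end{enumerate}
Everyone can then subtract the added XORs and obtain the values of the rows of $\C'$. This continues the induction. The last cohort and the fewer than $\nu$ leftover blocks are finished by Lemma~\ref{lem:comp} with $\Lambda=V$, at expected cost $(nb)^{O(1)}\log2N$.

\subsection{Cost of the Correction}

Let $U_j^w$ be the space of vectors that are supported on the packets that $j$ misses in block $w$ and are orthogonal to its completion rows. Let $K_j^w\subseteq U_j^w$ consist of those that are also orthogonal to its main rows. Let $\mathbf M$ be the matrix of the main rows of $\C'$, and $\mathbf H$ the matrix of the added XORs. After step 2, the ambiguity of user $j$ about $\C$ is the space
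\[
K_j^*=\Big\{v\in\bigoplus_{w\in\C}K_j^w\colon\ \mathbf Hv\in\mathbf M\bigoplus_{w\in\C'}U_j^w\Big\}.
\]
Put $\Delta^*=\max_j\dim K_j^*$.

In the correction, the users announce these dimensions. User $1$ names $\dim K_1^*$ packets on which no nonzero vector of $K_1^*$ vanishes. Their holders claim them and send them uncoded, so that user $1$ knows all of $\C$. It then sends $\Delta^*+n$ XORs of the packets of $\C$. As in Lemma~\ref{lem:comp}, their coefficients are redrawn before sending until no nonzero vector of any $K_j^*$ is orthogonal to all of them. Given $\Delta^*$, the expected cost is $O((\Delta^*+n)(b+L))$.

\begin{lemma}\label{lem:corr}
$\Ex\Delta^*=O(\nu s/q)$.
\end{lemma}
\begin{IEEEproof}
Let $\delta_j^w=\dim K_j^w$. Let $a_j^w(Y)$ be the dimension of the subspace of $U_j^w$ orthogonal to the main rows of the users in $Y$. Put
\[
f_j^w(Y)=\delta_j^w-a_j^w(Y)+r(V\setminus Y).
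\]
The users outside $Y$ have $r(V\setminus Y)$ main rows in the block, so $0\le f_j^w(Y)\le Q$. Since $a_j^w(Y)\le D_w$, we also have
\begin{equation}\label{eq:df}
\delta_j^w\le f_j^w(Y)+r(Y)+(D_w-Q)^+.
\end{equation}

First fix everything except $\mathbf H$. For $v\in\bigoplus_{w\in\C}K_j^w$, let $Y$ be the set of users who lead no block on which $v$ is nonzero. Then $\mathbf Hv$ is zero on the rows of $Y$ and uniform on the other $\nu\,r(V\setminus Y)$ rows. The vectors of $\mathbf M\bigoplus_{w\in\C'}U_j^w$ that vanish on the rows of $Y$ form a space of dimension $\sum_{w\in\C'}(a_j^w(Y)-\delta_j^w)$. So $v\in K_j^*$ with probability $2^{-\sum_{w\in\C'}f_j^w(Y)}$. A vector $v$ that gives $Y$ is supported on blocks with no leader in $Y$. Hence $\Ex|K_j^*|\le\sum_Y2^{z_j(Y)}$, where
\[
z_j(Y)=\sum_{w\in\C\colon\Lambda_w\cap Y=\emptyset}\delta_j^w-\sum_{w\in\C'}f_j^w(Y).
\]
By Jensen's inequality, the conditional mean of $\Delta^*$ is at most $\max_{j,Y}z_j(Y)+2n$. By \eqref{eq:df} and $f_j^w(Y)\ge0$,
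\begin{align*}
z_j(Y)\le{}&\Big(\sum_{w\in\C}f_j^w(Y)-\sum_{w\in\C'}f_j^w(Y)\Big)\\
&+r(Y)\,\big|\{w\in\C\colon\Lambda_w\cap Y=\emptyset\}\big|\\
&+\sum_{w\in\C}(D_w-Q)^+.
\end{align*}
We bound the expected maximum of each term over the at most $n2^n$ pairs $(j,Y)$.

For the first term, fix everything except the shuffle. The two sums are over uniform samples of size $\nu$ from the same population of numbers in $[0,Q]$. By Hoeffding's inequality, the expected maximum is $O(Q\sqrt{\nu n})=O(\nu Q/b)$.

For the second term, fix the plan. The count is binomial with mean at most $\nu e^{-q\pi(Y)}$, and $r(Y)e^{-q\pi(Y)}\le Q/q$. So the expected maximum is at most $\nu Q/q+O(Q\sqrt{\nu n})$.

By Lemma~\ref{lem:plan}, $D_w\le Q\le8s$ except on a rare event. The second-moment bound of Section~\ref{sec:complexity} then gives $\Ex Q=O(s)$ and $\Ex(D_w-Q)^+=O(s/b)$. Since $q\le b$, the lemma follows.
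\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:int}]
The correction always succeeds, so the protocol is zero-error. All spaces involved are computed by Gaussian elimination. By Lemma~\ref{lem:corr}, the corrections cost $O(s(b+L)/q)=O(sb^{1/3}L)$ per block in expectation. Add this to \eqref{eq:cost2}, sum over the blocks, and use $Bs\le R+s$.
\end{IEEEproof}

\section{Related Problem: Set Reconciliation}\label{sec:set}

In multi-party set reconciliation \cite{MP,BM}, each user holds a set of $b$-bit strings, and all users want the union. The strings carry no indices, and the size $N$ of the union is unknown. The pattern of who holds which string still defines $R$ by \eqref{eq:R}.

\begin{corollary}\label{cor:set}
On a broadcast channel with public randomness, there is a set reconciliation protocol with the following property. For $R>0$, outside an event of probability $O(1/N)$, every user learns the union, the expected running time is polynomial, and the expected length is at most
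\[
Rb+O\big(Rb^{1/3}\log(2nbN)\log2b\big)+(nb)^{O(1)}\log2N.
\]
This is $(1+o(1))Rb$ as $N\to\infty$ if $b\ge\log^2(nN)$ and $R\ge(nb)^{C}$, where $C$ is an absolute constant.
\end{corollary}
\begin{IEEEproof}
The users announce the sizes of their sets. Let $\bar N\le n(N+1)$ be $n$ plus the sum of the sizes. A public universal hash function maps strings to fingerprints of $\ell=\lceil4\log\bar N\rceil$ bits. It is injective on the union except with probability $O(1/N)$.

For $\theta=1,2,4,\dots$, user $1$ broadcasts the syndrome of radius $\theta$ of its set of fingerprints, with a fresh $\ell$-bit hash of that set as a check. Each user reports by one bit whether its decoded set passes the check. Any two users' sets are within distance $2D$, so all succeed while $\theta\le4D$. A wrong set is accepted with probability $O(1/N)$ in total. The users then announce in turn the fingerprints that are not yet public. There are at most $D$ of these.

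This costs $O((D+n)\ell)$ bits. The ranks of the fingerprints now serve as common indices, and Theorem~\ref{thm:int} applies.
\end{IEEEproof}

The first-order term is optimal for every pattern. Let each string consist of its index and $b-\lceil\log N\rceil$ uniform bits. By Proposition~\ref{prop:cut}, a protocol with error probability $\delta$ then needs $(1-\delta)R(b-\lceil\log N\rceil)-n$ bits, even if it is told the pattern.

\section{Conclusion}

This paper showed that the minimum sum-rate of CCDE remains the right benchmark when all coordination is charged and nobody knows who holds what. For large instances and with public randomness, the worst-case excess of the best two-phase protocol is $\sqrt{\min\{n,b\}}$ bits per packet, up to logarithmic factors in $n$ and $b$. With interaction, $\tilde O(b^{1/3})$ bits per packet suffice. In both protocols the minimum sum-rate problem is solved once, on a sample.

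We have not determined the optimal excess of interactive protocols. Theorem~\ref{thm:conv} does not apply to them, and we do not know whether a polylogarithmic excess per packet is attainable. The additive term $(nb)^{O(1)}\log2N$ has not been optimized. It is also worth studying the same question for finite linear sources, where the users hold coded packets.

\appendices

\section{Proof of Lemma~\ref{lem:assign}}\label{app:assign}

We may assume that $|P|>\rho$. Give cost $0$ to the edges of $G'$ and cost $1$ to the other edges of $G$. By linear programming duality and total unimodularity, the least cost of an assignment equals
\begin{equation}\label{eq:dual}
\sum_{e\in P}\ \min_{i\colon ei\in G}\{p_i+\mathrm{cost}(ei)\}-\sum_{i\in U}\omega_ip_i
\end{equation}
for some nonnegative integer prices $p_i$. Let $X_t=\{i\colon p_i\ge t\}$. For $t\ge1$, the minimum for $e$ is at least $t$ exactly when all $G'$-neighbors of $e$ are in $X_t$ and all its $G$-neighbors are in $X_{t-1}$. Let $a_t$ be the number of such packets. Then \eqref{eq:dual} equals
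\[
\sum_{t\ge1}\big(a_t-\omega(X_t)\big).
\]

Let $\tau$ be the last $t\ge1$ with $\omega(X_t)>|P|-\rho$, or $\tau=0$ if there is none. For $t>\tau$, the hypothesis on $G'$ gives $a_t\le\omega(X_t)$. So the cost is zero if $\tau=0$. Otherwise, use $a_1\le|P|$ and, for $t\ge2$, the bound $a_t\le\omega(X_{t-1})$, which is Hall's condition in $G$. The terms with $t\le\tau$ then sum to at most $|P|-\omega(X_\tau)<\rho$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

Let $P_0$ be the law of $\Z$ given $\beta=0$, and $P_{1,x}$ its law given $\beta=1$ and $\W=x$. Let $\tau$ be the mean over $x$ of the total variation distance between $P_0$ and $P_{1,x}$. Apply Pinsker's inequality to each of these two laws and their average, and then Jensen's inequality. This gives $I(\Z;\beta\mid\W)\ge\tau^2/2$.

Given $\beta=1$, couple $\Z$ with a variable $\Z'$ that has law $P_0$, is independent of $\W$, and differs from $\Z$ with probability $\tau$. Reveal $\Z'$, then whether $\Z\ne\Z'$, and then $\Z$. These carry at most $0$, $1$ and $\tau b$ bits of information about $\W$, respectively. So $I(\Z;\W\mid\beta=1)\le1+\tau b$, and
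\[
I(\Z;\beta,\W)\le1+\tfrac12(1+\tau b)\le2+b\sqrt{I(\Z;\beta\mid\W)}.
\]
\hfill\IEEEQED

\end{document}
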